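# Instability in Measure of Approximate Weak Solution Maps in Convex Vector and Set Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For convex set optimization problems ordered by the Minkowski difference, approximate solution sets are Lipschitz in the tolerance with respect to the Hausdorff distance, with a constant independent of the objective. We show that no objective-independent modulus of continuity exists when the sets are compared by volume. Given a convex body $K\subset\mathbb R^n$ with $n\ge2$, tolerances $0<\varepsilon<\varepsilon'$ and $\eta>0$, we construct finitely many convex criteria whose weak $\varepsilon$-minimal solutions occupy at most the fraction $2^{-n}+\eta$ of $K$, while their $\varepsilon'$-minimal solutions occupy at least the fraction $1-\eta$. The number of criteria and their Lipschitz constants depend on these data. The same change can be caused by a uniformly small perturbation of the criteria. The dependence on the tolerance is also realized by a polygon-valued objective in any prescribed image space of dimension at least two.

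*2020 Mathematics Subject Classification.* 49J53, 90C29, 90C31, 28A75.

*Key words and phrases.* set optimization; nonlinear scalarization; approximate weak solutions; stability in measure; Perron tree.

## 1. Introduction

In set optimization, decisions are ranked by comparing their sets of outcomes. Karaman et al. [7] introduced partial orders for this purpose by means of the Minkowski difference, together with nonlinear scalarizations. On singletons these orders reduce to the usual order of vector optimization. Approximate weak solutions in this setting were studied by Gupta and Srivastava [4], and continuity and convexity of the scalarization by Zhang and Xu [14].

Approximate solutions of convex problems are known to be very stable. For scalar objectives, Attouch and Wets [2] proved Lipschitz estimates for $\varepsilon$-minimizers; see also [12, Theorem 7.69]. Anh, Nguyen and Tam [1] obtained Hölder estimates for vector equilibrium problems. Han and Li [6] and Han [5] investigated the stability of approximate solutions in set optimization. The work closest to ours is that of Preechasilp and Wangkeeree [11], whose Theorem 5.6 gives a Lipschitz estimate under the $m_2$-order. Its constant for the tolerance involves only the diameter of the feasible set and a lower bound for the tolerance. The same holds for perturbations of the objective, measured in their uniform metric.

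These results control the position of the solution set. They do not say how many decisions change their status under a perturbation, which is what matters when feasible points are sampled and tested for approximate minimality. This leads to the following question.

*Do the objective-independent estimates of [11] remain true, with any modulus of continuity, if the Hausdorff distance is replaced by the volume of the symmetric difference?*

For one convex criterion the answer is yes: multiplying the tolerance by $\lambda\ge1$ multiplies the volume by at most $\lambda^n$. We know of no published answer for vector or set-valued objectives. Our answer has three parts.

First, an objective-independent estimate holds for one decision variable. In every dimension, the Lipschitz hypothesis of [11] gives an estimate whose constant depends on the objective.

Second, and this is the main result, the answer is negative on every convex body $K$ of dimension $n\ge2$, already for multiobjective problems. An arbitrarily small increase of the tolerance can raise the proportion of approximate solutions from at most $2^{-n}+\eta$ to at least $1-\eta$ (Theorem 5.1). With one criterion, such a change requires almost doubling the tolerance.

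Third, the same change can be produced by perturbing the objective. For set-valued objectives, the dependence on the tolerance in Theorem 5.1 occurs in a two-dimensional image space.

The proof uses the compression of thin triangles due to Besicovitch [3] and Perron [10], in an explicit form close to that of Keich [8]. Compression alone does not suffice, because excluding a point from the solution set requires a single competitor that improves all criteria at once. We construct convex functions that respect all these comparisons simultaneously, and then refill the gaps of the Perron tree by a self-similar argument. One step is the fine layering familiar from laminates [9].

Section 2 contains the definitions and the properties of the scalarization, and Section 3 gives the positive estimates. The construction occupies Section 4. The instability theorems are proved in Section 5.

## 2. Preliminaries

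Throughout, $K\subset\mathbb R^n$ is a convex body, that is, a compact convex set with nonempty interior. Its Euclidean diameter is $\rho$. We write $|A|$ for Lebesgue measure and $\mathcal H$ for the Hausdorff distance. Let $Y\neq\{0\}$ be a real normed space, let $C\subset Y$ be a closed convex pointed cone, and fix $e\in\operatorname{int}(C)$.

The $m_2$-order of [7] can be written as
$$A\preceq B\iff B\subset A+c\ \text{ for some }c\in C .$$
We write $A\prec B$ if $c$ can be taken in $\operatorname{int}(C)$. Following [7, 11], put
$$I_e(A,B):=\inf\{s\in\mathbb R: A\preceq se+B\},\qquad G_e(A,B):=\max\{I_e(A,B),I_e(B,A)\}.$$

**Definition 2.1.** A map $F:K\rightrightarrows Y$ is *admissible* if it has nonempty compact values, is continuous for $\mathcal H$, and is $m_2$ $C$-convex:
$$F((1-s)x+sy)\preceq(1-s)F(x)+sF(y),\qquad x,y\in K,\ s\in[0,1].$$

**Definition 2.2** ([4, 11]). Let $\varepsilon>0$ and $x\in K$.

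(i) The point $x$ is *$\varepsilon$-minimal* if no $y\in K$ with $F(y)\ne F(x)$ satisfies $F(y)+\varepsilon e\preceq F(x)$.

(ii) It is *weak $\varepsilon$-minimal* if no $y\in K$ satisfies $F(y)+\varepsilon e\prec F(x)$.

The corresponding solution sets are denoted by $S(\varepsilon)$ and $S^w(\varepsilon)$. Define
$$\gamma(x,y):=-I_e(F(y),F(x))=\sup\{s:F(y)+se\preceq F(x)\},\qquad \psi(x):=\sup_{y\in K}\gamma(x,y).$$
The function $\psi$ appears in the proof of [11, Proposition 2.5]. Parts of the next lemma correspond to [11, Propositions 2.4 and 3.8].

**Lemma 2.1.** *Let $F$ be admissible.*

(i) *The function $\psi$ is finite, nonnegative and upper semicontinuous, and its defining supremum is attained.*

(ii) *$S(\varepsilon)=\{\psi<\varepsilon\}$ and $S^w(\varepsilon)=\{\psi\le\varepsilon\}$.*

(iii) *For $x,y,z\in K$ and $0<s\le1$, we have $\gamma(x,z)\ge\gamma(x,y)+\gamma(y,z)$ and*
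$$\psi((1-s)x+sy)\le\psi(x)-s\gamma(x,y).\tag{2.1}$$

*Proof.* Choose $y^*\in Y^*$ nonnegative on $C$ with $y^*(e)=1$. If $F(x)\subset F(y)+se+c$ with $c\in C$, then $s\le\min y^*(F(x))-\min y^*(F(y))$. Hence $\gamma$ is bounded above and $\gamma(x,x)=0$. Moreover, $se+c$ lies in the compact set $F(K)-F(K)$. It follows that
$$\{(x,y,s):s\ge0,\ F(y)+se\preceq F(x)\}$$
is compact. This gives (i) and the first equality in (ii). The second holds because $F(y)+\varepsilon e\prec F(x)$ is equivalent to $\gamma(x,y)>\varepsilon$.

Transitivity gives the first inequality in (iii). Put $x_s=(1-s)x+sy$. Convexity of $F$ and the inclusion $F(x)\subset(1-s)F(x)+sF(x)$ give $\gamma(x,x_s)\ge s\gamma(x,y)$. Since $\psi(x)\ge\gamma(x,x_s)+\psi(x_s)$, (2.1) follows. □

Choosing $y$ with $\gamma(x,y)=\psi(x)$ in (2.1), we obtain
$$\mathcal H(S^w(\varepsilon),S^w(\varepsilon'))\le\rho\,\frac{\varepsilon'-\varepsilon}{\varepsilon'},\qquad0<\varepsilon\le\varepsilon'.\tag{2.2}$$
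If two admissible maps satisfy $\sup_KG_e(F,\tilde F)\le\delta$, then $|\psi-\tilde\psi|\le2\delta$. By (2.2), their weak $\varepsilon$-minimal sets are within Hausdorff distance $2\rho\delta/\varepsilon$. These are the two objective-independent estimates in [11, Theorem 5.6].

By a *convex multiobjective problem* we mean the case
$$Y=\mathbb R^m,\quad C=\mathbb R^m_+,\quad e=(1,\dots,1),\quad F(x)=\{(f_1(x),\dots,f_m(x))\},$$
with convex $f_j:\mathbb R^n\to\mathbb R$. Here all Minkowski differences of values are nonempty, $G_e$ is the distance in the maximum norm, and $\psi$ is the merit function (see [13])
$$\psi(x)=\max_{y\in K}\min_j\big(f_j(x)-f_j(y)\big).\tag{2.3}$$

**Remark 2.1.** Lemma 2.2 of [11] asserts that $I_e(A,F(\cdot))$ is concave. This would make $S^w(\varepsilon)$ convex, and then (2.2) would answer our question affirmatively. However, the assertion fails for $F(x)=\{(x,1-x)\}$ and $A=\{0\}$, where $I_e(A,F(x))=\max\{-x,x-1\}$. The derivation of (2.2) above does not use it.

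## 3. Lipschitz properties in measure

**Example 3.1.** For one convex criterion with minimizer $y$, the homothety with center $y$ and ratio $\varepsilon/\varepsilon'$ maps $S^w(\varepsilon')$ into $S^w(\varepsilon)$. This gives the classical bound
$$|S^w(\varepsilon')|\le(\varepsilon'/\varepsilon)^n|S^w(\varepsilon)|.\tag{3.1}$$

In general, different points must be moved toward different centers. The next proposition gives two cases in which this can be controlled.

**Proposition 3.1.** *Let $F$ be admissible and $0<\varepsilon\le\varepsilon'$.*

(i) *If $n=1$, then $|S^w(\varepsilon')|\le(2\varepsilon'/\varepsilon-1)|S^w(\varepsilon)|$.*

(ii) *If $G_e(F(x),F(y))\le M\|x-y\|$ on $K$ for some $M>0$, then*
$$|S^w(\varepsilon')\setminus S(\varepsilon)|\le2n\Big(1+\frac{4M\rho}{\varepsilon}\Big)^n\frac{\varepsilon'-\varepsilon}{\varepsilon}\,|K| .$$

*Proof.* (i) Let $\varepsilon<\psi(x)=\gamma(x,y)\le\varepsilon'$. By (2.1), the final fraction $\varepsilon/\varepsilon'$ of the segment $[x,y]$ lies in a nondegenerate component $J$ of $S^w(\varepsilon)$. Hence $\operatorname{dist}(x,J)\le(\varepsilon'/\varepsilon-1)|J|$. Summing over these countably many components gives the claim.

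(ii) Choose an $\varepsilon/(2M)$-net $\{p_k\}\subset K$ with at most $(1+4M\rho/\varepsilon)^n$ points. By Lemma 2.1, $S^w(\varepsilon')\setminus S(\varepsilon)$ is covered by the Borel sets
$$A_k:=\{x\in K:\varepsilon\le\psi(x)\le\varepsilon',\ \gamma(x,p_k)\ge\varepsilon/2\}.$$
We may assume $s_0:=2(\varepsilon'-\varepsilon)/\varepsilon<1$. Let $s_0<s<1$, and let $h$ be the homothety with center $p_k$ and ratio $1-s$. By (2.1), $\psi<\varepsilon$ on $h^j(A_k)$ for every $j\ge1$. Thus the sets $h^j(A_k)$, $j\ge0$, are pairwise disjoint subsets of $K$. Consequently,
$$|A_k|\le(1-(1-s)^n)|K|\le ns|K|.$$
Let $s\downarrow s_0$ and sum over $k$. □

## 4. Construction of convex criteria with prescribed descent

In this section we fix $n\ge2$, $t>0$ and $\nu\ge0$, and put $d=n-1$. Points of $\mathbb R^n$ are written $(\sigma,u_1,\dots,u_d)$.

**Definition 4.1.** Let $E\subset W\subset\mathbb R^n$ be compact, possibly empty, and let $q:E\to\mathbb R^n$ be continuous. The pairs $(z,q(z))$ are called *arrows*. A *witness* at $x$ is a convex function $f:\mathbb R^n\to[0,\infty)$ such that
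$$f(x)<1+t,\qquad f(z)-f(q(z))\ge1\quad\text{for all }z\in E .$$
The triple $(E,W,q)$ is a *system* if every $x\in W$ has a witness. It *lies in* a set $T$ if $W\cup q(E)\subset T$. Its *weight* is $|E|+\nu|W|$.

If a system lies in $K$ and its witnesses are used as criteria, then (2.3) gives $\psi\ge1$ on $E$ and $\psi<1+t$ on $W$. We therefore seek systems of large weight. The first lemma allows us to combine them.

**Lemma 4.1.** *Let $E',E''$ be compact, let $q$ be continuous on $E'\cup E''$, and let $x$ have a witness for the arrows from $E'$. Let $g\ge0$ be convex on an open convex set containing $x$ and both ends of every arrow. Assume that $g(x)=0$, that $g$ does not increase along the arrows from $E'$, and that it strictly decreases along those from $E''$. Then $x$ has a witness for all the arrows.*

*Proof.* Let $D$ be the convex hull of $x$ and the ends of the arrows. It is compact, so $g$ has a Lipschitz constant $\Lambda_0$ on $D$. The function
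$$\tilde g(z)=\min_{y\in D}\big(g(y)+\Lambda_0\|z-y\|\big)$$
is a nonnegative convex extension of $g|_D$ to $\mathbb R^n$. Let $f$ be the given witness. On $E''$, the function $f-f\circ q$ is bounded and $g-g\circ q$ has a positive lower bound. Hence $f+\Lambda\tilde g$ is a witness for large $\Lambda$. □

In particular, consider finitely many systems lying in disjoint compact sets $T_j$. Suppose that for each $j$ some such function $g_j$ vanishes on $T_j$ and strictly decreases along the arrows of the other systems. Then the union is a system, and the weights add.

**Definition 4.2.** A *band* over a nondegenerate compact interval $I$ is a set
$$B=\{(\sigma,u)\in\mathbb R^2:\sigma\in I,\ \ell^-(\sigma)\le u\le\ell^+(\sigma)\},$$
where the *edges* $\ell^\pm$ are affine and the *width* $w=\ell^+-\ell^-$ is positive on $I$. Its *rulings* are the affine functions $\ell^-+\lambda w$, $0\le\lambda\le1$.

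If the intervals of bands $B_1,\dots,B_d$ have a nondegenerate intersection $I$, the set
$$T=\{(\sigma,u_1,\dots,u_d):(\sigma,u_i)\in B_i\text{ for all }i\}$$
is a *cell* over $I$ with *factors* $B_i$. For $z\in T$ put $v_T(z)=(1,\dot\ell_1,\dots,\dot\ell_d)$, where $\ell_i$ is the ruling of $B_i$ through $(\sigma,u_i)$ and the dot denotes its slope.

A system lying in $T$ is *$\theta$-aligned* if for each $z\in E$ there is $s>0$ with
$$\|s^{-1}(q(z)-z)-v_T(q(z))\|\le\theta.$$
Define
$$\alpha(T):=\inf_{\theta>0}\ \sup\{\text{weights of $\theta$-aligned systems lying in }T\}.$$

For a differentiable convex $g$ we have $g(z)-g(q(z))\ge\langle\nabla g(q(z)),z-q(z)\rangle$. This gives the following property.

**(P)** *Let $g$ be convex and $C^1$ near $T$, with $\langle\nabla g,v_T\rangle<0$ on $T$. For all small $\theta$, it strictly decreases along the arrows of every $\theta$-aligned system in $T$. The threshold for $\theta$ depends only on an upper bound for $\|\nabla g\|$ and a positive lower bound for $-\langle\nabla g,v_T\rangle$ on $T$.*

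Consider the affine changes of variables $\sigma\mapsto a\sigma+a'$, $u_i\mapsto c_iu_i+h_i(\sigma)$, with $a,c_i>0$ and $h_i$ affine. They preserve cells and systems, and change the alignment error by at most a fixed factor. Hence they preserve $\alpha(T)/|T|$.

We may therefore write $\alpha(T)=\alpha(w_1,\dots,w_d;I)$. This quantity is positively homogeneous in each width and nondecreasing in $I$. All cells with constant widths have the same ratio
$$\beta:=\alpha(T)/|T|\in[0,1+\nu].$$
Our aim is to prove that $\beta\ge1-2^{-n}+\nu$.

We next define the functions to be used in Lemma 4.1. Given $0<\sigma_0<L$, fix an integer $p>L/\sigma_0$. For affine $\ell^\pm$ put
$$g(\sigma,u):=\frac{(u-\ell^+(\sigma))_+^p+(\ell^-(\sigma)-u)_+^p}{(\sigma-\sigma_0)^{p-1}},\qquad\sigma>\sigma_0 .\tag{4.1}$$
This function is $C^1$. It is convex because each summand is the perspective of $r\mapsto r_+^p$ composed with an affine map. We denote it by $g_B$ if $\ell^\pm$ are the edges of a band $B$, and by $g_\ell$ if $\ell^-=\ell^+=\ell$.

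**Lemma 4.2.** *Let $\sigma\in(\sigma_0,L]$ and let $h$ be affine. Assume that either*

- *$h(\sigma)>\max\{\ell^-(\sigma),\ell^+(\sigma)\}$, and put $\Delta=h-\ell^+$; or*
- *$h(\sigma)<\min\{\ell^-(\sigma),\ell^+(\sigma)\}$, and put $\Delta=\ell^--h$.*

*Assume also that $\Delta(0)\ge0$.*

(i) *The function $s\mapsto g(s,h(s))$ has negative derivative at $\sigma$.*

(ii) *If moreover $\sigma\le\frac12$, $L>1$, $\Delta(1)\ge0$ and $\ell^-(L)\le\ell^+(L)$, then $g(L,h(L))<g(\sigma,h(\sigma))$.*

*Proof.* Put $\phi(s)=s^p(s-\sigma_0)^{1-p}$. On $(\sigma_0,L]$,
$$\frac{\phi'(s)}{\phi(s)}=\frac{s-p\sigma_0}{s(s-\sigma_0)}<0 .$$
Near $\sigma$ we have $g(s,h(s))=\phi(s)(\Delta(s)/s)^p$. There $\Delta(s)/s=\Delta(0)/s+\dot\Delta$ is positive and nonincreasing, which proves (i).

Under the hypotheses of (ii), $\Delta(L)=L\Delta(1)-(L-1)\Delta(0)$ and $\Delta(\sigma)\ge\sigma(\Delta(0)+\Delta(1))$. Thus $|\Delta(L)|/L\le\Delta(\sigma)/\sigma$. The distance from $h(L)$ to $[\ell^-(L),\ell^+(L)]$ is at most $|\Delta(L)|$. Therefore
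$$g(L,h(L))\le\phi(L)\Big(\frac{|\Delta(L)|}{L}\Big)^p<\phi(\sigma)\Big(\frac{\Delta(\sigma)}{\sigma}\Big)^p=g(\sigma,h(\sigma)).\qquad\square$$

**Lemma 4.3.** *Let $w_1=w'+w''$, where $w',w''$ are affine and positive on $I$. Then*
$$\alpha(w_1,w_2,\dots,w_d;I)\ge\alpha(w',w_2,\dots,w_d;I)+\alpha(w'',w_2,\dots,w_d;I).$$
*The same holds in each of the other coordinates.*

*Proof.* Let $T$ be a cell over $I$ with factors $B_i$ of widths $w_i$, and let $A$ denote the right-hand side. Place the origin of the $\sigma$-axis slightly to the left of $I$, so that $w',w''$ are positive on $[0,\max I]$. Take $\sigma_0=\frac12\min I$ and $L=\max I$ in (4.1).

For $N\ge2$, cut $B_1$ over $I$ into $2N$ consecutive bands whose widths are alternately $w'/N$ and $w''/N$. Shrink each about its middle ruling by the factor $1-1/N$. This gives disjoint bands $B^j$ and, keeping the other factors, disjoint cells $T^j\subset T$. By homogeneity,
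$$\sum_j\alpha(T^j)=(1-1/N)A .$$

For a suitable integer $k$ depending on $j$, the rulings of $B^j$ have the form
$$\ell^-+\frac kNw_1+\frac{\lambda'w'+\lambda''w''}{N},\qquad\lambda',\lambda''\in[0,1],$$
where $\ell^-$ is the lower edge of $B_1$. Every ruling of $B_1$ meeting $B^j$ has this form with the same $k$. Hence $\|v_{T^j}-v_T\|\le(|\dot w'|+|\dot w''|)/N$ on $T^j$.

The function $g_{B^j}(\sigma,u_1)$ vanishes on $T^j$. The difference between rulings of two distinct bands is, up to sign, a nonzero nonnegative combination of $w'$ and $w''$. Thus Lemma 4.2(i) shows that $g_{B^j}$ has negative derivative along $v_{T^i}$ on $T^i$ for every $i\ne j$.

Choose $\theta\le1/N$ so small that (P) applies to all these pairs. In each $T^j$ take a $\theta$-aligned system of weight at least $\alpha(T^j)-N^{-2}$. By Lemma 4.1 their union is a system. It is $O(1/N)$-aligned in $T$ and has weight at least $(1-1/N)A-2/N$. Let $N\to\infty$. □

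**Proposition 4.1.** *Every cell $T$ satisfies $\alpha(T)\ge\beta|T|$.*

*Proof.* We use induction on the number of nonconstant widths. If there are none, the claim is the definition of $\beta$. Otherwise we may assume that $w_1$ is nonconstant, and we omit the other widths from the notation.

Suppose that $w_1$ is increasing. Divide $I$ by equally spaced points $a_0<\dots<a_N$, and put
$$I_j=[a_j,a_N],\qquad w^0=w_1,\qquad w^j=w_1-w_1(a_{j-1})\quad(j\ge1).$$
Then $w^j>0$ on $I_j$, and $c_j:=w^{j-1}-w^j$ is a positive constant. Monotonicity in the interval and Lemma 4.3 give
$$\alpha(w^{j-1};I_{j-1})\ge\alpha(c_j;I_j)+\alpha(w^j;I_j),\qquad1\le j<N .$$
Summing and using the induction hypothesis, we obtain
$$\alpha(T)\ge\beta\sum_{j=1}^{N-1}\int_{I_j}c_jw_2\cdots w_d\,d\sigma=\beta\sum_{j=1}^{N-1}\int_{a_j}^{a_{j+1}}w_1(a_{j-1})\,w_2\cdots w_d\,d\sigma .$$
The last expression tends to $\beta|T|$. If $w_1$ is decreasing, number the division points from right to left and argue in the same way. □

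The next lemma describes a Perron tree together with its gaps. The converging bands are its triangles, and the diverging bands fill the gaps.

**Lemma 4.4.** *Let $L>1$ and $0<\delta<\frac14$. There exist $\sigma_0\in(0,\delta)$ and finitely many bands, each called converging or diverging, with the following properties.*

(a) *Each converging band lies over $[2\sigma_0,1-\sigma_0]$ and has width proportional to $1-\sigma$. These widths add up to $c(1-\sigma)$, where $1-\delta\le c\le1$.*

(b) *Each diverging band lies over an interval $[2\sigma_0,l]$ with $1\le l\le L$, and has width proportional to $\sigma$.*

(c) *The rulings of all the bands are totally ordered, and those of one band are consecutive, running from $\ell^-$ to $\ell^+$. If $\ell$ strictly precedes $h$, then $h-\ell$ is nonnegative at $0$ and $1$, and positive on the interval of each band that has $\ell$ or $h$ as a ruling.*

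(d) *Each ruling maps $[0,L]$ into $[0,1]$ and has slope at most $\delta$ in absolute value.*

(e) *The bands are pairwise disjoint and have total area at least $L-\delta$.*

*Proof.* Let $N$ and $R$ be large integers, and define
$$b(\xi):=\frac1N\sum_{j=1}^NR^{-j}\{R^j\xi\},$$
where braces denote the fractional part. Then $0\le b\le1/(R-1)$. The function $b$ is right-continuous, jumps downward at the points of $R^{-N}\mathbb Z$, and has slope $1$ between them.

Put $r_k=R^{-k}/(N(R-1))$, so that $r_k>N^{-1}\sum_{j=k+1}^NR^{-j}$. Between $\xi$ and $\xi'>\xi$, the term $R^{-j}\{R^j\xi\}$ increases by at most $\min\{\xi'-\xi,R^{-j}\}$. Hence
$$b(\xi'-)-b(\xi)\le\frac kN(\xi'-\xi)+\frac1N\sum_{j=k+1}^NR^{-j},\qquad1\le k\le N.\tag{4.2}$$

Let $J=[L/(R-1),1]$. Consider the affine functions $\xi-a\sigma$ with $\xi\in J$ and $b(\xi)\le a\le b(\xi-)$. They satisfy (d) for large $R$. Order them by increasing $\xi$ and, for equal $\xi$, by decreasing $a$. If $(\xi,a)$ strictly precedes $(\xi',a')$, the difference is
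$$\Delta(\sigma)=\xi'-\xi-(a'-a)\sigma .$$
It is nonzero and $\Delta(0)\ge0$. Also $\Delta(1)\ge0$, by (4.2) with $k=N$ when $\xi<\xi'$. Thus $\Delta>0$ on $(0,1)$. If $\xi=\xi'$, then $\Delta>0$ on $(0,\infty)$.

For each interval in $J$ between consecutive points of $R^{-N}\mathbb Z$, let $\xi$ run over its concentric closed subinterval of relative length $1-1/R$. The functions $\xi-b(\xi)\sigma$ are the rulings of a converging band over $[2\sigma_0,1-\sigma_0]$. This gives (a) for large $R$.

Say that $\xi\in J$ has order $k\in\{1,\dots,N\}$ if $\xi\in R^{-k}\mathbb Z\setminus R^{1-k}\mathbb Z$. The jump of $b$ there is at least $R^{-k}/N$. The functions $\xi-a\sigma$ with
$$b(\xi)+r_k\le a\le b(\xi-)-r_k$$
are the rulings of a diverging band, which we take over $[2\sigma_0,\min\{L,N/k\}]$. This gives (b).

Suppose that $\xi<\xi'$ and that one of the two rulings belongs to a diverging band of order $k$. By (4.2),
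$$a'-a\le b(\xi'-)-b(\xi)-r_k<\frac kN(\xi'-\xi).$$
Hence $\Delta>0$ on $(0,N/k]$. This completes (c), which also implies disjointness.

Finally, as $R\to\infty$ there are $(1+o(1))R^k$ bands of order $k$, each of width $(1+o(1))R^{-k}\sigma/N$. The total area of the diverging bands therefore tends to
$$\frac1{2N}\sum_{k=1}^N\min\{L,N/k\}^2-2\sigma_0^2 .$$
As $N\to\infty$ and $\sigma_0\to0$, this tends to $\frac12\int_0^1\min\{L,1/s\}^2ds=L-\frac12$. The total area of the converging bands tends to $\frac12$. Choosing first $N$ and $\sigma_0$, and then $R$, gives (e). □

**Theorem 4.1.** *For every $n\ge2$, $t>0$ and $\nu\ge0$, we have $\beta\ge1-2^{-n}+\nu$.*

*Proof.* Fix $L>1$ with $L/(L-\frac12)<1+t$, and let $Q=[0,L]\times[0,1]^d$. Then $\alpha(Q)=\beta L$. Take the bands of Lemma 4.4, and use its $\sigma_0$ and $L$ in (4.1). We construct a system in $Q$ in four steps.

**Step 1: the long arrows.** Each $d$-tuple of bands determines a cell, and these cells are disjoint subsets of $Q$. If $a(\sigma)\le1$ is the total width of the bands at $\sigma$, the cells have total volume
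$$\int_0^La(\sigma)^d\,d\sigma\ge L-d\delta.$$

Let $W_0$ be the union of the cells all of whose factors are converging. Call the other cells *mixed*. Put $E_0=W_0\cap\{\sigma\le\frac12\}$. The sections of $W_0$ have measure $c^d(1-\sigma)^d$. Hence, as $\delta\to0$,
$$|W_0|\to\frac1n,\qquad|E_0|\to\frac{1-2^{-n}}n.\tag{4.3}$$
For $z\in E_0$ lying on the rulings $h_1,\dots,h_d$, set
$$q(z):=(L,h_1(L),\dots,h_d(L))\in Q .$$
This map is continuous. We call these arrows *long*.

**Step 2: filling the mixed cells.** Let $T$ be a mixed cell, $B$ a band and $1\le i\le d$. If $B$ is the $i$th factor of $T$, then $g_B(\sigma,u_i)$ vanishes on $T$. Otherwise it has negative derivative along $v_T$ on $T$, by Lemmas 4.4(c) and 4.2(i).

For $x\in W_0$ lying on the rulings $\ell_1,\dots,\ell_d$, put
$$g_x:=\sum_{i=1}^dg_{\ell_i}(\sigma,u_i).$$
By the same lemmas, each summand has nonpositive derivative along $v_T$ on $T$. A summand corresponding to a diverging factor of $T$ has negative derivative. Thus $\langle\nabla g_x,v_T\rangle<0$ on $T$. Since $\nabla g_x(z)$ is continuous on the compact set $W_0\times T$, the threshold in (P) is uniform in $x$.

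Choose $\theta\le\delta$ below all these thresholds. By Proposition 4.1, the mixed cells contain $\theta$-aligned systems of total weight at least
$$\beta(L-d\delta-|W_0|)-\delta .\tag{4.4}$$
Call their arrows *short*. Every $g_x$ strictly decreases along every short arrow. The function $g_B(\sigma,u_i)$ vanishes at both ends of a short arrow if $B$ is the $i$th factor of its cell, and strictly decreases along it otherwise.

**Step 3: witnesses.** We claim that the union of these systems with $(E_0,W_0,q)$ is a system.

Let $x\in W_0$. The function $(L-\sigma)_+/(L-\frac12)$ is a witness at $x$ for the long arrows. Along a long arrow, each summand of $g_x$ either vanishes at both ends or decreases, by Lemmas 4.4(c) and 4.2(ii). Also $g_x(x)=0$, and $g_x$ strictly decreases along the short arrows. Lemma 4.1 gives a witness for all arrows.

Now let $x$ belong to the set $W$ of the system in a mixed cell $T$ with factors $B_1,\dots,B_d$. It has a witness for the arrows in $T$. The function $\sum_ig_{B_i}(\sigma,u_i)$ vanishes on $T$ and strictly decreases along the arrows in every other mixed cell. By Lemma 4.1, $x$ has a witness for all short arrows.

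Next choose $i$ such that $B_i$ is diverging. The function $g_{B_i}(\sigma,u_i)$ vanishes at $x$ and does not increase along short arrows. The edges of $B_i$ satisfy $\ell^-(L)\le\ell^+(L)$, and long arrows follow rulings of converging bands. By Lemmas 4.4(c) and 4.2(ii), this function strictly decreases along every long arrow. A second application of Lemma 4.1 proves the claim.

**Step 4: comparison of weights.** By Lemma 4.4(d), the resulting system is $(1+\sqrt d)\delta$-aligned in $Q$. Its weight is at least $|E_0|+\nu|W_0|$ plus the quantity (4.4). Letting $\delta\to0$ and using (4.3), we obtain
$$\beta L=\alpha(Q)\ge\frac{1-2^{-n}+\nu}{n}+\beta\Big(L-\frac1n\Big).$$
Since $\beta$ is finite, the conclusion follows. □

**Remark 4.1.** The parameter $t$ enters only through $L$, which cancels in the last inequality. The long arrows of one tree start from a fraction of $Q$ of order $1/L$, which tends to zero with $t$. However, the part of $Q$ that cannot be refilled is of the same order. This is why the bound is independent of $t$.

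## 5. Instability in measure of approximate solution maps

We can now answer the question of the Introduction.

**Theorem 5.1.** *Let $K\subset\mathbb R^n$ be a convex body with $n\ge2$. Let $0<\varepsilon<\varepsilon'$ and $\eta>0$. There is a convex multiobjective problem on $K$, with finitely many criteria, such that*
$$|S^w(\varepsilon)|\le(2^{-n}+\eta)|K|\qquad\text{and}\qquad|S(\varepsilon')|\ge(1-\eta)|K|.\tag{5.1}$$
*The criteria can be chosen piecewise affine. Alternatively, they can be chosen smooth and strongly convex.*

*Proof.* We may assume $\eta<\frac12$. Fix $c\in(\varepsilon,\varepsilon')$, and apply Section 4 with $t=\varepsilon'/c-1$ and $\nu=1/\eta$. Translate $K$ into the half-space $\{\sigma\ge1\}$.

Since $K$ is convex, it contains finitely many boxes $T_j=I_j\times D_j$ of total volume arbitrarily close to $|K|$, where the $D_j\subset\mathbb R^d$ are pairwise disjoint closed coordinate cubes. The function $\operatorname{dist}(u,D_j)^2/\sigma$ is convex and $C^1$ for $\sigma>0$. It vanishes on $T_j$ and has negative $\sigma$-derivative on every other box. By Theorem 4.1, (P) and Lemma 4.1, there is a system $(E,W,q)$ in $K$ with
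$$|E|+\nu|W|\ge(1-2^{-n}+\nu-\eta)|K| .$$
Using first $|W|\le|K|$ and then $|E|\le|K|$, we obtain
$$|E|\ge(1-2^{-n}-\eta)|K|,\qquad|W|\ge(1-\eta)|K|.\tag{5.2}$$

A witness at $x$ is also a witness at all nearby points. By compactness, finitely many witnesses serve all of $W$. Multiply them by $c$ and call the results $f_1,\dots,f_m$. Then
$$f_j\ge0,\qquad f_j(z)-f_j(q(z))\ge c\quad(z\in E),\qquad\max_W\min_jf_j<\varepsilon'.\tag{5.3}$$
By (2.3), $\psi\ge c>\varepsilon$ on $E$ and $\psi\le\min_jf_j<\varepsilon'$ on $W$. Lemma 2.1(ii) and (5.2) give (5.1).

Both inequalities for $\psi$ have a positive margin, so they persist under small uniform perturbations of the criteria on $K$. A finite convex function can be approximated uniformly on $K$ by maxima of finitely many affine functions. It can also be approximated by its mollifications plus small positive multiples of $\|x\|^2$. This proves the last assertions. □

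The next corollary concerns perturbations of the objective at a fixed tolerance.

**Corollary 5.1.** *Let $K$ be as in Theorem 5.1, and let $\varepsilon,\delta,\eta>0$. There are two convex multiobjective problems on $K$, with criteria $f=(f_j)_{j\le m}$ and $\tilde f=(\tilde f_j)_{j\le m}$, such that $0\le\tilde f_j-f_j\le\delta$ for all $j$ and*
$$|S^w_f(\varepsilon)|\le(2^{-n}+\eta)|K|,\qquad|S_{\tilde f}(\varepsilon)|\ge(1-\eta)|K| .$$

*Proof.* Take the criteria in (5.3) with $\varepsilon'=\varepsilon+\delta$, and put $\tilde f_j=\max\{f_j,\delta\}$. Since $\tilde f_j\ge\delta$, formula (2.3) gives $\tilde\psi\le\min_j\tilde f_j-\delta<\varepsilon$ on $W$. □

In Theorem 5.1 the dimension of the image space depends on the data. With set-valued objectives it can be fixed in advance.

**Theorem 5.2.** *Let $K,\varepsilon,\varepsilon',\eta$ be as in Theorem 5.1, and let $Y,C,e$ be as in Section 2 with $\dim Y\ge2$. There is an admissible map $F:K\rightrightarrows Y$, Lipschitz for the Hausdorff distance and with convex polygons as values, for which (5.1) holds.*

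*Proof.* Let $f_1,\dots,f_m$ be given by Theorem 5.1; we may assume $m\ge2$. Choose $A\ge2\max_j\max_K|f_j|$, and put
$$\Phi(x,\xi):=\max_j\big(f_j(x)+A(2j\xi-j^2)\big),\qquad x\in K,\ \xi\in[1,m].$$
This function is jointly convex. Since $2jk-j^2=k^2-(j-k)^2$, we have $\Phi(x,k)=f_k(x)+Ak^2$ for $k=1,\dots,m$. Consequently,
$$\min_\xi\big(\Phi(x,\xi)-\Phi(y,\xi)\big)=\min_j\big(f_j(x)-f_j(y)\big).\tag{5.4}$$
Take $e'\in Y$ linearly independent of $e$ and $H>\max\Phi$. Define
$$F(x):=\{\xi e'+\zeta e:\ 1\le\xi\le m,\ \Phi(x,\xi)\le\zeta\le H\}.$$
This map is Lipschitz and polygon-valued. Its graph is convex, so it is $m_2$ $C$-convex.

Suppose that $F(x)\subset F(y)+se+c$ with $s\ge0$ and $c\in C$. Both polygons lie in the span of $e,e'$ and have the same range of $\xi$. Hence $c$ is a multiple of $e$, and a nonnegative one because $C$ is pointed. Thus, for $s\ge0$, the relation $F(y)+se\preceq F(x)$ holds exactly when $s$ is at most the quantity in (5.4). The function $\psi$ of $F$ therefore equals (2.3), and the solution sets coincide with those of Theorem 5.1. □

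**Remark 5.1.** The piecewise affine problems of Theorem 5.1, with constant feasible set, satisfy all the hypotheses of [11, Theorem 5.6]. As $\varepsilon'\downarrow\varepsilon$, the Hausdorff distance between their two weak solution sets tends to zero by (2.2). Yet the volume of the difference remains at least $(1-2^{-n}-2\eta)|K|$. Hence the dependence on $M$ in Proposition 3.1(ii) cannot be removed, even if the Lipschitz rate is replaced by an arbitrary modulus of continuity.

**Remark 5.2.** Let $n\ge2$ and $\lambda>1$. If an inequality $|S^w(\lambda\varepsilon)|\le\omega(\lambda)|S^w(\varepsilon)|$ holds for all convex multiobjective problems on $K$, then Theorem 5.1 forces $\omega(\lambda)\ge2^n$. In particular, (3.1) does not extend to arbitrarily many criteria with any exponent depending only on $n$. Proposition 3.1(i) shows that the restriction $n\ge2$ is necessary.

## 6. Conclusions

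Convexity controls the displacement of approximate solution sets uniformly over all objectives, but it gives no such control of changes in their volume. With at least two decision variables, an arbitrarily small change of the tolerance or of the criteria can alter the status of a fraction of the feasible set arbitrarily close to $1-2^{-n}$. The instability in the tolerance also occurs for set-valued objectives with planar values. We do not know whether $2^{-n}$ is the best constant in Theorem 5.1, or whether the number of criteria can be kept bounded as $\varepsilon'\downarrow\varepsilon$.
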